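# A Polynomial Pshenichnyi-Rockafellar Lemma and Convex Semialgebraic Programming

Claude

*Autonomous unpublished manuscript*

The sequential Pshenichnyi-Rockafellar lemma of Jeyakumar and Wu certifies optimality without a qualification condition, but its certificate is an infinite sequence. We show that, for semialgebraic data in finite dimensions, the sequence can be taken to be a Laurent polynomial in its index, with few terms and with the least possible order of growth. If the relative boundaries of the epigraph and of the constraint set lie on hypersurfaces of total degree $r$, then $r+2$ terms and exponents of size at most $r^r$ suffice, whatever the number of variables. Hence only finitely many optimal growth rates occur in each degree. As applications, we obtain an exact dual for linear programs over any proper semialgebraic cone, and a dimension reduction theorem for the sensitivity of such programs when the solution set is nonempty and bounded.

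## 1. Introduction

Let $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be proper, lower semi-continuous and convex, let $C$ be closed and convex, and let $a\in C\cap\operatorname{dom}f$. Under a qualification condition, the Pshenichnyi-Rockafellar lemma says that $a$ minimizes $f$ over $C$ exactly when

$$0\in\partial f(a)+N_C(a).\tag{1}$$

Jeyakumar and Wu [9] removed the qualification by replacing (1) with the existence of sequences such that

$$u_n\in\partial_{\varepsilon_n}f(a),\quad v_n\in N_C^{\varepsilon_n}(a),\quad u_n+v_n\to0,\quad\varepsilon_n\to0.\tag{2}$$

Related conditions appear in [6, 8, 21]. An ordinary multiplier is a finite object, and it measures the sensitivity of the optimal value. Both features are lost in (2).

The examples in [9] suggest that they can be recovered. For $f(x)=-\sqrt x$, $C=[-1,0]$ and $a=0$, one may take $u_n=-n$, $v_n=n$ and $\varepsilon_n=1/(4n)$, and no shorter $\varepsilon_n$-subgradient exists. The matrix multipliers in [9, Example 4.3] are built from the three powers $n^3$, $n$ and $n^{-1}$.

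Our aim is to prove that all semialgebraic problems behave in this way. Suppose that the relative boundaries of $\operatorname{Epi}f$ and $C$ lie on hypersurfaces whose degrees add up to $r$. At a minimizer where (1) fails, we show that (2) holds with

$$(u_n,v_n)=\sum_{j=-\tau}^{\kappa}n^jw_j,\qquad\varepsilon_n=cn^{-\tau},\qquad\kappa+\tau\le r^r,$$

where at most $r+2$ of the vectors $w_j$ are nonzero. Moreover, every certificate of small error $\varepsilon$ has norm at least a constant times $\varepsilon^{-\kappa/\tau}$, so this one has the best order for the given problem. That some expansion in fractional powers exists is a consequence of Puiseux's theorem. The content of the result is that an optimal one has boundedly many terms and bounded denominators, independently of $m$.

These bounds come from a theorem on cones, Theorem 3.5, which involves two invariants. One is the largest degree $d$ of the polynomials describing the cone. The other is a *rank* $\rho$, which is at most the dimension, at most the total degree of the boundary, and at most the parameter of any self-concordant barrier. When a subspace touches a proper semialgebraic cone without meeting its interior, all bounded almost feasible points are dominated by one curve with at most $\rho$ terms. Its exponents have a common denominator at most $d^{\rho-2}$. Both bounds are sharp.

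For a linear program over such a cone, this gives an exact dual. Suppose further that the solution set is nonempty and bounded and that no multiplier exists. Relaxing the constraint by $t$ then lowers the optimal value by an amount of order $t^\beta$, where $\beta$ has denominator at most $d^{\rho-1}$, and this order is already attained on an affine subspace of dimension at most $\rho-1$. Convexity is essential for the finiteness of the set of exponents. Under the single quartic constraint $x_m^4+\sum_{j<m}(x_{j+1}-x_j^2)^2\le t$, the maximum of $x_1$ has order $t^{2^{-m-1}}$.

The closest earlier results come from facial reduction [5]. Lourenço, Muramatsu and Tsuchiya [12] showed that few directions suffice to approach the cone in a weakly infeasible semidefinite system, and Liu and Pataki [10] treated general cones. These results do not assert that the directions achieve the best rate. Pataki and Touzov [16] studied the resulting hierarchy of magnitudes in semidefinite programs. Exact duals are known for the semidefinite cone [17], for nice cones in terms of tangent spaces [15], and for general cones in terms of facial reduction cones, which need not be closed [10].

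The literature on error bounds gives worst case estimates of exponents for semidefinite and symmetric cones [11, 20], for convex polynomial inequalities [4, 7], and, with dependence on the dimension, for general semialgebraic sets [1]. For the first two classes, such estimates can be better than what our denominator bounds imply. Our results concern the exact exponent of each problem and the curves which attain it. The use of rescaled limits of convex sets goes back to Benzécri [2], and Lemma 3.1 is akin to the normal form of Schulz [19] for smooth convex hypersurfaces of finite type. Multiplicative constants depend on the problem throughout.

## 2. Preliminaries

All spaces are Euclidean, and $\mathbb B$ is the closed unit ball. The **$\varepsilon$-subdifferential** $\partial_\varepsilon f(a)$ consists of the $u$ with $f(x)\ge f(a)+\langle u,x-a\rangle-\varepsilon$ for all $x$. The **$\varepsilon$-normal set** is $N_C^\varepsilon(a)=\partial_\varepsilon\delta_C(a)$, where $\delta_C$ is the indicator function. The conjugate of $f$ is $f^*$.

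The **dual cone** of $K$ is $K^+=\{z:\langle z,y\rangle\ge0\ \forall y\in K\}$. A closed convex cone is **proper** if it has nonempty interior and contains no line. For such a cone and a subspace $L$, separation gives

$$L\cap\operatorname{int}K=\emptyset\iff L^\perp\cap K^+\ne\{0\}.\tag{3}$$

We write $g(t)\asymp h(t)$ if $g/h$ stays between two positive constants as $t\downarrow0$. The **terms** of a vector valued sum of powers are its summands with nonzero coefficient.

We use semialgebraic choice, and the fact that a bounded semialgebraic function of $t>0$ has a convergent Puiseux expansion at $0$ (see [3]). Limits of sets are taken in the sense of Painlevé and Kuratowski. A semialgebraic family $K_t$ of closed convex cones has a limit $K_0$ as $t\downarrow0$, because each function $\operatorname{dist}(x,K_t)$ converges. In that case $K_t^+\to K_0^+$, and each compact subset of $\operatorname{int}K_0$ lies in $\operatorname{int}K_t$ for small $t$ [18, 4.15 and 11.35].

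**Proposition 2.1 ([9, Lemma 3.1 and Theorem 3.3]).** *For $f$, $C$ and $a$ as in the introduction, the following are equivalent: $a$ minimizes $f$ over $C$; $(0,-f(a))\in\operatorname{cl}(\operatorname{Epi}f^*+\operatorname{Epi}\delta_C^*)$; there are sequences satisfying (2).*

A closed convex set, regarded as a subset of its affine hull, has **type** $(d_1,\dots,d_l)$ if its boundary is covered by the zero sets of nonzero polynomials $p_1,\dots,p_l$ with $\deg p_i\le d_i$. Its **degree** is the least $d\ge1$ for which it has a type $(d,\dots,d)$, of any length. Thus a closed convex set described by a Boolean combination of polynomial inequalities of degree at most $d$ has degree at most $d$. The degree of a product is at most the largest degree of a factor.

**Lemma 2.2.** *Among closed convex sets with nonempty interior, a given type is preserved by limits, and by preimages under linear maps whose range meets the interior of the set.*

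**Proof.** Each boundary point of a limit set is a limit of boundary points of the approximating sets. So the first assertion follows by normalizing the polynomials and passing to a convergent subsequence.

If the range of $T$ meets $\operatorname{int}K$, then $\{x:Tx+h\in K\}\to T^{-1}K$ as $h\to0$. Choose $h$ with all $p_i(h)\ne0$. The boundary of this set is covered by the zero sets of the nonzero polynomials $p_i(Tx+h)$, and the first assertion applies. □

A **pairing matrix** of a closed convex cone $K$ is a square matrix $(\langle z_i,y_j\rangle)$ with $z_i\in K^+$ and $y_j\in K$. The **rank** $\rho(K)$ is the largest $k$ for which the identity matrix $I_k$ is a limit of pairing matrices. Clearly $\rho(K)=\rho(K^+)\le\dim K$.

**Lemma 2.3.** *Let $K$, $K_1$ and $K_2$ be closed convex cones.*

(i) *$\rho(T^{-1}K)\le\rho(K)$ for linear $T$, and $\rho(K_1\times K_2)\le\rho(K_1)+\rho(K_2)$.*

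(ii) *A limit of images of $K$ under invertible linear maps has rank at most $\rho(K)$.*

(iii) *If $K$ has type $(r)$, then $\rho(K)\le r$.*

(iv) *If $K$ has a $\nu$-self-concordant barrier, then $\rho(K)\le\nu$.*

**Proof.** (i) The first inequality follows from $(T^{-1}K)^+=\operatorname{cl}(T^*K^+)$. A pairing matrix of a product is a sum of pairing matrices of the factors, and these have nonnegative entries. If the sums tend to $I_k$, then along a subsequence the summands tend to diagonal matrices with sum $I_k$. Assign each index to a factor whose limiting diagonal entry is positive, and rescale.

(ii) All the images have the same pairing matrices as $K$, and each pairing matrix of the limit cone is a limit of these.

(iii) We may work in the span of $K$. Take pairing matrices $\Gamma\to I_k$, where after a perturbation all $y_j$ are interior points. The cones $P=\{x\in\mathbb R^k:\sum x_jy_j\in K\}$ satisfy $\mathbb R^k_+\subset P\subset\Gamma^{-1}\mathbb R^k_+$, so they converge to $\mathbb R^k_+$. By Lemma 2.2, a nonzero polynomial of degree at most $r$ vanishes on the boundary of $\mathbb R^k_+$. It is divisible by $x_1\cdots x_k$, so $k\le r$.

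(iv) By [14, Theorem 4.3.1], if $y_i\in K$, $\bar y=\sum y_i\in\operatorname{int}K$, and $\bar y-b_iy_i\notin\operatorname{int}K$ with $b_i>0$, then $\nu\ge\sum1/b_i$. For the vectors in (iii), take $b_i=\sum_j\Gamma_{ij}/\Gamma_{ii}$. Then $\langle z_i,\bar y-b_iy_i\rangle=0$ and $b_i\to1$. □

For example, second order cones have rank $2$, the cone of positive semidefinite matrices of order $s$ has rank $s$, and the hyperbolicity cone of a polynomial of degree $r$ has rank at most $r$.

## 3. Dominant Curves in Convex Cones

Throughout this section, $K\subset\mathbb R^N$ is a proper semialgebraic cone of rank $\rho$ and degree $d$, and $L$ is a subspace with

$$L\cap K\ne\{0\},\qquad L\cap\operatorname{int}K=\emptyset.\tag{4}$$

By (3), the pair $(K^+,L^\perp)$ also satisfies (4). For $0<t\le1$, put

$$S_t=S_t(K,L)=\{y\in K:\|y\|\le1,\ \operatorname{dist}(y,L)\le t\}.$$

Consider a finite sum $y(t)=\sum_\gamma t^\gamma y_\gamma$ with exponents in $[0,1]$ and with $y_\gamma\in L$ for $\gamma<1$. We call it a **dominant curve** for $(K,L)$ if there are $\eta,M>0$ such that, for all small $t>0$,

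$$\sum_\gamma a_\gamma t^\gamma y_\gamma\in\operatorname{int}K\quad\text{whenever all }|a_\gamma-1|\le\eta,\tag{5}$$

$$My(t)-y\in K\quad\text{for every }y\in S_t.\tag{6}$$

Such a curve lies in a fixed multiple of $S_t$. It therefore maximizes every functional in $K^+$ over $S_t$ up to a constant factor.

The exponents $0$ and $1$ must both occur. Without the exponent $1$, we would have $y(t)\in L\cap\operatorname{int}K$. Without the exponent $0$, letting $t\downarrow0$ in (6) would give $K\cap L\subset-K$.

To construct dominant curves we use the sets

$$B_t=\{h:\ y+h\in K\text{ and }y-h\in K\text{ for some }y\in S_t\}.$$

They form a semialgebraic family of compact convex symmetric sets, increasing in $t$, and $S_t\subset B_t$. Since $K$ is proper, they are uniformly bounded and contain a fixed multiple of $t\mathbb B$.

**Lemma 3.1.** *There are a basis $e_1,\dots,e_N$ containing a basis of $L$, rational numbers $\omega_i\in[0,1]$, and constants $c_1,c_2>0$ such that the linear maps $\Delta_te_i=t^{\omega_i}e_i$ satisfy*

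$$c_1\Delta_t\mathbb B\subset B_t\subset c_2\Delta_t\mathbb B\quad\text{for all small }t.\tag{7}$$

**Proof.** Let $\|\cdot\|_t$ be the norm with unit ball $B_t$. For $h\ne0$ we have $\|h\|_t\asymp t^{-\omega(h)}$ for a rational $\omega(h)\in[0,1]$. The subspaces $V_\gamma=\{h:\|h\|_t=O(t^{-\gamma})\}$ increase with $\gamma$, and $V_1=\mathbb R^N$. Choose a basis containing bases of $L$ and of every $V_\gamma$. This can be done at each jump of the filtration by first adding vectors of $L\cap V_\gamma$ and then completing to a basis of $V_\gamma$. Put $\omega_i=\omega(e_i)$. The first inclusion follows from $\|t^{\omega_i}e_i\|_t=O(1)$.

For the second, choose a semialgebraic curve $x(t)$ maximizing $\|\Delta_t^{-1}x\|$ over $B_t$, and expand it as

$$x(t)=\sum_{j=1}^Jt^{\gamma_j}h_j+O(t),\qquad0\le\gamma_1<\dots<\gamma_J<1.$$

A vector of length $O(t)$ is bounded in $\|\cdot\|_t$. Also $x(2^{-i}t)\in B_t$ for $i=0,\dots,J-1$. Hence each of the vectors $\sum_j2^{-i\gamma_j}t^{\gamma_j}h_j$ is bounded in $\|\cdot\|_t$. Inverting the Vandermonde matrix $(2^{-i\gamma_j})$ gives $\|t^{\gamma_j}h_j\|_t=O(1)$, that is, $h_j\in V_{\gamma_j}$. So $h_j$ involves only basis vectors with $\omega_i\le\gamma_j$, and $\Delta_t^{-1}x(t)$ is bounded. □

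Apply a linear change of coordinates to $K$ and $L$, and its inverse adjoint to $K^+$ and $L^\perp$. This affects only the constants in (6) and (7), so we may assume that the basis is orthonormal.

We call the numbers $\omega_i$ **weights**. Let $E_\omega$ be the span of the basis vectors of weight $\omega$, and let $x_\omega$ be the component of $x$ in $E_\omega$. The **support** of $x$ is the set of $\omega$ with $x_\omega\ne0$. Put

$$K_t=\Delta_t^{-1}K,\qquad K_0=\lim_{t\downarrow0}K_t.$$

Since $\Delta_\theta^{-1}K_t=K_{\theta t}$, both $K_0$ and $K_0^+$ are invariant under $\Delta_\theta$ for every $\theta>0$.

**Lemma 3.2.** *The cone $K_0$ is proper, with rank at most $\rho$ and degree at most $d$. Moreover,*

(i) *$L+E_1$ meets $\operatorname{int}K_0$;*

(ii) *$K_0\cap L\cap E_0^\perp=\{0\}$, and so $L^\perp+E_0$ meets $\operatorname{int}K_0^+$.*

**Proof.** By (7), there are $y_i\in S_t$ with $y_i\pm c_1\Delta_te_i\in K$. Write their average, which lies in $S_t$, as $\Delta_t\xi(t)$. Then $\|\xi(t)\|\le c_2$, and $\xi(t)+\eta\mathbb B\subset K_t$ for a fixed $\eta>0$. A cluster point $\xi$ of $\xi(t)$ therefore lies in $\operatorname{int}K_0$. If $e_i\notin L$, the $i$th coordinate of $\xi(t)$ has absolute value at most $t^{1-\omega_i}$. Thus $\xi\in L+E_1$, which proves (i).

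Suppose that $x,x'\in K_t$ and $\|x+x'\|\le\eta$. Then $\xi(t)\pm x\in K_t$, so $\Delta_tx\in B_t$ and $\|x\|\le c_2$. Passing to the limit shows that $K_0$ contains no line. The bounds on its rank and degree follow from Lemmas 2.3 and 2.2.

Let $x\in K_0\cap L\cap E_0^\perp$ and $\lambda>0$. For small $t$, the vector $y=\Delta_t(\xi+\lambda x)$ lies in $K$. Since $\Delta_tx\in L$ and $\Delta_tx\to0$, it also satisfies $\|y\|\le2\|\xi\|$ and $\operatorname{dist}(y,L)\le t\|\xi\|$. So $y\in2\|\xi\|S_t$, and (7) gives $\|\xi+\lambda x\|\le2c_2\|\xi\|$. As $\lambda$ is arbitrary, $x=0$. The rest of (ii) follows from (3). □

Call a weight $\omega$ **pure** if $E_\omega$ contains a nonzero vector of $K_0$ or of $K_0^+$. The next lemma removes the dependence on the dimension.

**Lemma 3.3.** (i) *There are at most $\rho$ pure weights.*

(ii) *If a coordinate subspace meets $\operatorname{int}K_0$, then it contains a point of $\operatorname{int}K_0$ whose support consists of pure weights. The same holds for $K_0^+$.*

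**Proof.** (i) We first claim that a closed convex cone $P\subset\mathbb R^k_+$ has rank $k$ if it contains $(\theta^{\gamma_1},\dots,\theta^{\gamma_k})$ for all $\theta>0$, where $\gamma_1<\dots<\gamma_k$.

This is clear for $k=1$. In general, dividing by $\theta^{\gamma_1}$ and letting $\theta\downarrow0$ shows that $P$ contains the first unit vector. Let $P'$ be the projection of $P$ on the other coordinates. By induction, applied to $\operatorname{cl}P'$, there are $y_j'\in P'$ and $z_i'\in(P')^+$, for $2\le i,j\le k$, whose pairing matrix is as close to $I_{k-1}$ as desired. Lift $y_j'$ to $y_j\in P$, and put

$$z_i=(0,z_i'),\qquad y_1=(\lambda,0),\qquad z_1=(\lambda^{-1},0).$$

Then $\langle z_1,y_1\rangle=1$ and $\langle z_i,y_1\rangle=0$, while $\langle z_1,y_j\rangle\to0$ as $\lambda\to\infty$. This proves the claim.

Let $\Omega_1$ be the set of weights for which there is a nonzero $g_\omega\in E_\omega\cap K_0^+$. Normalize these vectors to take the value $1$ at a fixed interior point of $K_0$. The image of $K_0$ under $x\mapsto(\langle g_\omega,x\rangle)_{\omega\in\Omega_1}$ lies in the orthant and, by invariance, contains $(\theta^\omega)_{\omega\in\Omega_1}$ for all $\theta>0$. By the claim, $K_0$ has pairing matrices $(\langle z_i,y_j\rangle)$ arbitrarily close to $I_{|\Omega_1|}$ in which every $z_i$ has support in $\Omega_1$.

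Let $\Omega_2$ be the set of the remaining pure weights. The same argument, with $K_0$ and $K_0^+$ exchanged, gives pairing matrices $(\langle\tilde z_i,\tilde y_j\rangle)$ of $K_0$ arbitrarily close to $I_{|\Omega_2|}$ in which every $\tilde y_j$ has support in $\Omega_2$.

Join the two systems. We have $\langle z_i,\tilde y_j\rangle=0$. The other off-diagonal block tends to $0$ when $\tilde y_j,\tilde z_i$ are replaced by $\lambda\tilde y_j,\lambda^{-1}\tilde z_i$ and $\lambda\to\infty$. Hence $|\Omega_1|+|\Omega_2|\le\rho(K_0)\le\rho$.

(ii) Choose an interior point $\xi$ in the subspace with minimal support, and let $\omega$ belong to that support. The span of the other components of $\xi$ misses $\operatorname{int}K_0$. By (3), some nonzero $z\in K_0^+$ is orthogonal to them. The vectors $\theta^{-\omega}\Delta_\theta z$ lie in $K_0^+$ and have the same inner product with $\xi$ for all $\theta>0$. Since $\xi$ is interior, they form a bounded set. This forces $z\in E_\omega$, so $\omega$ is pure. The argument for $K_0^+$ is identical. □

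**Lemma 3.4.** *Let $\xi\in(L+E_1)\cap\operatorname{int}K_0$, let $\Omega$ be a set of weights containing its support, and let $J=\Omega\cap(0,1)$. Then the elements of $\Omega$ have a common denominator at most $d^{|J|}$.*

**Proof.** For $\omega\in\Omega$, choose a nonzero $h_\omega\in E_\omega$, taking $h_\omega=\xi_\omega$ on the support of $\xi$. The cone

$$P=\Big\{x\in\mathbb R^\Omega:\sum_\omega x_\omega h_\omega\in K_0\Big\}$$

is proper and invariant under $x\mapsto(\theta^\omega x_\omega)$. By Lemma 2.2, its boundary is covered by the zero sets of nonzero polynomials $p_i$ of degree at most $d$. Give the variable $x_\omega$ the weight $\omega$. The boundary is invariant, so the part of lowest weighted degree of $\prod p_i$ also vanishes on it. We may therefore replace each $p_i$ by its own lowest part.

Let $\mathcal A$ be the set of differences $\alpha-\alpha'$ of exponent vectors of monomials occurring in the same $p_i$. The vector $(\omega)_{\omega\in\Omega}$ is orthogonal to $\mathcal A$.

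We claim that a vector $\chi\in\mathbb R^\Omega$ which is orthogonal to $\mathcal A$ and vanishes outside $J$ must be zero. The maps $T_\theta x=(\theta^{\chi_\omega}x_\omega)$, $\theta>0$, multiply each $p_i$ by a positive scalar. They form a connected group, so they preserve each connected component of $\{\prod p_i\ne0\}$. Since $P$ is the closure of a union of such components, they preserve $P$.

It follows that the points $\sum_\omega\theta^{\chi_\omega}\xi_\omega$ lie in $K_0\cap(\xi+(L\cap E_0^\perp))$. This set is bounded by Lemma 3.2(ii), so $\chi$ vanishes on the support of $\xi$. Thus $T_\theta$ fixes the interior point $\bar x$ of $P$ which represents $\xi$. It then preserves $P\cap(\bar x-P)$, a compact set with nonempty interior. Hence $\chi=0$, as claimed.

Consequently some $|J|$ elements of $\mathcal A$, restricted to $J$, are the rows of a nonsingular integer matrix $A$. The weights outside $J$ are integers, so $A(\omega)_{\omega\in J}$ is an integer vector. By Cramer's rule, $|\det A|$ is a common denominator.

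Each row of $A$ is a difference of two points of the simplex $\{x\ge0:\sum x_j\le d\}$. By multilinearity, the absolute determinant of such a matrix is largest when these points are vertices. In that case the matrix is $d$ times a matrix whose rows contain at most one entry $1$, at most one entry $-1$, and zeros otherwise. The latter is totally unimodular, so $|\det A|\le d^{|J|}$. □

**Theorem 3.5.** *Let $K$ be a proper semialgebraic cone of rank $\rho$ and degree $d$, and let the subspace $L$ satisfy (4). There is a set $\Omega\subset[0,1]$ of at most $\rho$ rational numbers, with a common denominator at most $d^{\rho-2}$, such that*

(i) *$(K,L)$ has a dominant curve with exponents in $\Omega$;*

(ii) *$(K^+,L^\perp)$ has a dominant curve with exponents in $1-\Omega$.*

*The nonzero coefficients of the curve in (i) are linearly independent. If there are $k$ of them, its exponents have a common denominator at most $d^{k-2}$.*

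**Proof.** Let $\Omega$ be the set of pure weights. By Lemmas 3.2 and 3.3, we have $|\Omega|\le\rho$, and there are points

$$\xi\in(L+E_1)\cap\operatorname{int}K_0,\qquad\zeta\in(L^\perp+E_0)\cap\operatorname{int}K_0^+$$

with supports in $\Omega$. Put

$$y(t)=\Delta_t\xi=\sum_\omega t^\omega\xi_\omega,\qquad z(t)=t\Delta_t^{-1}\zeta=\sum_\omega t^{1-\omega}\zeta_\omega.$$

The coefficients with exponent less than $1$ lie in $L$ and in $L^\perp$, respectively. For some $\eta>0$ and all small $t$,

$$\xi+\eta\mathbb B\subset K_t,\qquad\zeta+\eta\mathbb B\subset K_t^+=\Delta_tK^+.\tag{8}$$

This gives (5) for both curves. Together with $\Delta_t^{-1}S_t\subset c_2\mathbb B$, it gives (6) for $y(t)$.

Now let $z\in S_t(K^+,L^\perp)$. Splitting vectors along $L$ and $L^\perp$ shows that $\langle z,y(t)\rangle\le2t\|\xi\|$. The vector $x=t^{-1}\Delta_tz$ lies in $K_t^+$, so (8) yields

$$\eta\|x\|\le\langle x,\xi\rangle\le2\|\xi\|.$$

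By (8) again, $M\zeta-x\in K_t^+$ for a fixed $M$. This is (6) for $z(t)$.

Since $y(t)$ is dominant, the support of $\xi$ contains $0$ and $1$. The two denominator bounds now follow from Lemma 3.4, applied to $\Omega$ and to that support. Finally, the nonzero $\xi_\omega$ belong to different spaces $E_\omega$ and so are independent. □

Neither the number of terms nor the denominator in Theorem 3.5 can be reduced.

**Example 3.6.** For $k\ge3$ and $d\ge2$, let

$$K=\{x\in\mathbb R^k_+:x_j^d\le x_1^{d-1}x_{j+1}\text{ for }2\le j<k\},\qquad L=\{x:x_k=0\}.$$

This is a homogeneous form of a familiar chain of inequalities (see [4, Example 3.1]). The cone has rank at most $k$ and degree at most $d$. On $S_t$, the maximum of $x_1$ has order $1$, and for $j\ge2$ the maximum of $x_j$ has order $t^{d^{j-k}}$. The coordinates of a dominant curve have these same orders. So every dominant curve contains the $k$ exponents $0,d^{2-k},d^{3-k},\dots,1$.

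A cone $K$ is **amenable** [11] if, for each face $\mathcal F$, there is $M$ with $\operatorname{dist}(x,\mathcal F)\le M\operatorname{dist}(x,K)$ on the span of $\mathcal F$. All hyperbolicity cones are amenable [13]. The next result therefore shows that the proper hyperbolicity cones of a given degree, in all dimensions together, have only finitely many optimal error bound exponents.

**Corollary 3.7.** *In Theorem 3.5, assume also that $K$ is amenable. There is a largest $\beta\in(0,1]$ for which a bound*

$$\operatorname{dist}(y,K\cap L)\le M\operatorname{dist}(y,L)^\beta\qquad(y\in K\cap\mathbb B)$$

*holds, and it is a fraction with denominator at most $d^{\rho-1}$.*

**Proof.** Let $\beta$ be the least positive weight of a basis vector in $L$, or $1$ if there is none. The denominator bound follows from Lemma 3.4, on adding $\beta$ to the support of the point $\xi$ above.

Let $\mathcal F$ be the smallest face containing $K\cap L$, so that $L$ meets its relative interior. If $h\in E_0$, then a fixed positive multiple $h'$ of $h$ lies in every $B_t$. By compactness, $y\pm h'\in K$ for some $y\in K\cap L$. Hence $E_0\subset\operatorname{span}\mathcal F$.

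By (7), each $y\in S_t$ is within $O(t^\beta)$ of its projection $y'$ on $L\cap E_0$. Amenability gives $\operatorname{dist}(y',\mathcal F)=O(t^\beta)$. The Slater condition in $\operatorname{span}\mathcal F$ then gives $\operatorname{dist}(y',\mathcal F\cap L)=O(t^\beta)$. This proves the error bound.

If $\beta<1$, take $e_i\in L$ of weight $\beta$. For a suitable small $\lambda$, the curve $\Delta_t(\xi+\lambda e_i)$ lies in a fixed multiple of $S_t$, and its $i$th coordinate is a nonzero multiple of $t^\beta$. Since $K\cap L\subset E_0$ by (7), no larger exponent is possible. □

## 4. Polynomial Forms of the Pshenichnyi-Rockafellar Lemma

We now describe how a point in the closure of a linear image is best approached, and apply this to the closure in Proposition 2.1. A Laurent polynomial has **range** $(\kappa,\tau)$ if its exponents are integers in $[-\tau,\kappa]$.

**Lemma 4.1.** *Let $Q$ be a closed convex semialgebraic cone with $\rho(Q)\le\rho$ and $\deg Q^+\le d$. Let $\ell$ be a linear functional which is nonnegative on $Q$, and put $D=\{w\in Q:\ell(w)=1\}$. Let $G$ be a linear map with $0\in\operatorname{cl}G(D)\setminus G(D)$. Then there are positive integers $\kappa,\tau$ with $\kappa+\tau\le d^{\rho-2}$ such that the following hold.*

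(i) *Some Laurent polynomial $w(n)$ of range $(\kappa,\tau)$, with at most $\rho$ terms, satisfies $w(n)\in D$ and $Gw(n)=n^{-\tau}g$ for all real $n\ge1$, where $g$ is a fixed vector.*

(ii) *There is $c>0$ such that $\|w\|\ge c\|Gw\|^{-\kappa/\tau}$ for all $w\in D$ with $\|Gw\|$ small.*

**Proof.** We first reduce to a proper cone. Write $Q$ as the orthogonal sum of its lineality space $\Lambda$ and a cone $Q'$ which is proper in its span $E$. The functional $\ell$ vanishes on $\Lambda$. By Lemmas 2.2 and 2.3, $Q'$ and its dual in $E$ satisfy the same rank and degree bounds.

Let $G'$ be $G$ followed by the orthogonal projection on $G(\Lambda)^\perp$. The component $w'\in Q'$ of $w\in Q$ satisfies $\|w'\|\le\|w\|$ and $\|G'w'\|\le\|Gw\|$. Conversely, there is a linear map $R:E\to\Lambda$ with $G(w'+Rw')=G'w'$. So the hypotheses pass to $(Q',G')$, and the conclusions pass back. We may assume that $Q$ is proper.

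Let $H=\ker G$. As $\ell>0$ on $\operatorname{int}Q$ and $H\cap D=\emptyset$, the subspace $H$ misses $\operatorname{int}Q$. A sequence $w_i\in D$ with $Gw_i\to0$ must tend to infinity, and a cluster point of $w_i/\|w_i\|$ is a nonzero element of $H\cap Q$. Thus Theorem 3.5(ii) applies with $K=Q^+$ and $L=H^\perp$. It gives a dominant curve $z(t)=\sum t^\gamma z_\gamma$ for $(Q,H)$, with at most $\rho$ terms and a common denominator $q\le d^{\rho-2}$.

Let $\sigma$ be the least exponent with $\ell(z_\sigma)\ne0$. It exists, and $\ell(z_\sigma)>0$, because $\ell(z(t))>0$. Also $\sigma>0$, because $z_0\in Q\cap H$.

If $w\in D$ and $\|Gw\|$ is small, then $t=\operatorname{dist}(w,H)/\|w\|$ is small and positive, and $w/\|w\|\in S_t(Q,H)$. Applying $\ell$ to (6) gives $1/\|w\|=O(t^\sigma)$. Hence, for a constant $c'>0$,

$$\|w\|^{1-\sigma}\|Gw\|^\sigma\ge c'.$$

Since $\|Gw\|$ can be arbitrarily small, $\sigma<1$. This proves (ii) with $\kappa=q\sigma$ and $\tau=q(1-\sigma)$.

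For (i), put

$$\tilde z(t)=z(t)-\sum_{\gamma>\sigma}t^\gamma\frac{\ell(z_\gamma)}{\ell(z_\sigma)}z_\sigma.$$

This multiplies the term $t^\sigma z_\sigma$ by $1+o(1)$, so (5) gives $\tilde z(t)\in Q$ for $0<t\le t_0$. No new exponent appears, and

$$\ell(\tilde z(t))=t^\sigma\ell(z_\sigma),\qquad G\tilde z(t)=tGz_1.$$

Take $w(n)=\tilde z(t)/\ell(\tilde z(t))$ with $t=t_0n^{-q}$. □

For a nonempty closed convex set $A$, let $\mathcal H(A)$ be the closed cone generated by $A\times\{1\}$. Homogenizing the polynomials of $A$, and adding the last coordinate to their list, shows that $\deg\mathcal H(A)\le\deg A$. It also shows that $\mathcal H(A)$ has type $(r+1)$ if $A$ has type $(r)$.

**Theorem 4.2.** *Let $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be a proper lower semi-continuous convex semialgebraic function, let $C$ be a closed convex semialgebraic set, and let $a\in C\cap\operatorname{dom}f$. Put*

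$$\rho=\rho(\mathcal H(\operatorname{Epi}f))+\rho(\mathcal H(C)),\qquad d=\max\{\deg\operatorname{Epi}f,\ \deg C\}.$$

*Then $a$ minimizes $f$ over $C$ if and only if either (1) holds, or there are $c>0$, positive integers $\kappa,\tau$ with $\kappa+\tau\le d^{\rho-2}$, and a Laurent polynomial $(u_n,v_n)$ of range $(\kappa,\tau)$ with at most $\rho$ terms, such that for all $n\ge1$*

$$u_n\in\partial_{\varepsilon_n}f(a),\quad v_n\in N_C^{\varepsilon_n}(a),\quad\|u_n+v_n\|\le\varepsilon_n,\quad\text{where }\varepsilon_n=cn^{-\tau}.\tag{9}$$

*At a minimizer where (1) fails, these can be chosen to have optimal growth: there is $c'>0$ such that, for all small $\varepsilon>0$,*

$$u\in\partial_\varepsilon f(a),\quad v\in N_C^\varepsilon(a),\quad\|u+v\|\le\varepsilon\quad\Longrightarrow\quad\|u\|\ge c'\varepsilon^{-\kappa/\tau}.\tag{10}$$

**Proof.** Sufficiency follows from Proposition 2.1. Let $a$ be a minimizer at which (1) fails. Translations change neither $\rho$ nor $d$, so we may take $a=0$ and $f(0)=0$. Then

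$$\operatorname{Epi}f^*=\{(u,\alpha):\alpha\ge0,\ u\in\partial_\alpha f(0)\},$$

and likewise for $\delta_C$. Define

$$Q_f=\{(u,\alpha,\lambda):\langle u,x\rangle\le\alpha+\lambda s\ \text{ for all }(x,s)\in\operatorname{Epi}f\}.$$

On this cone $\lambda\ge0$, and its slice $\lambda=1$ is $\operatorname{Epi}f^*$. Up to signs and the order of coordinates, the dual of $Q=Q_f\times\operatorname{Epi}\delta_C^*$ is $\mathcal H(\operatorname{Epi}f)\times\mathcal H(C)$. So $\rho(Q)\le\rho$ and $\deg Q^+\le d$.

For $w=(u,\alpha,\lambda,v,\alpha')$, put $\ell(w)=\lambda$ and $Gw=(u+v,\alpha+\alpha')$. Proposition 2.1 gives $0\in\operatorname{cl}G(D)$, and the failure of (1) gives $0\notin G(D)$. Since $\alpha,\alpha'\ge0$ on $D$, Lemma 4.1(i) yields (9).

For $u,v$ as in (10), the point $w=(u,\varepsilon,1,v,\varepsilon)$ lies in $D$, with $\|Gw\|\le3\varepsilon$ and $\|w\|\le2\|u\|+1+3\varepsilon$. So (10) follows from Lemma 4.1(ii). □

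**Corollary 4.3.** *In Theorem 4.2, let $\operatorname{Epi}f$ and $C$ have types $(r_1)$ and $(r_2)$, and put $r=r_1+r_2$. At a minimizer where (1) fails, (9) and (10) hold with at most $r+2$ terms and $\kappa+\tau\le r^r$. In particular, the optimal growth exponent $\kappa/\tau$ lies in a finite set which depends only on $r$.*

**Proof.** We have $d\le r$, and $\rho\le r+2$ by Lemma 2.3(iii). □

The semialgebraic assumption cannot be dropped, even on the line.

**Example 4.4.** Let $f(x)=1/\ln x$ on $(0,e^{-2}]$, $f(0)=0$, and $f=+\infty$ elsewhere. This function is convex, and $0$ minimizes it over $C=[-1,0]$. For small $\varepsilon$, testing at $x=e^{-1/(2\varepsilon)}$ shows that each $u\in\partial_\varepsilon f(0)$ has $|u|\ge\varepsilon e^{1/(2\varepsilon)}$. So (1) fails, and no Laurent polynomial satisfies (9).

## 5. Conic and Semidefinite Programming

Let $K$ be a proper semialgebraic cone of rank $\rho$ and degree $d$, and consider

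$$(CP)\qquad\text{Minimize }\langle b,x\rangle\quad\text{subject to}\quad F(x):=F_0+\hat Fx\in K,$$

where $x\in\mathbb R^m$ and $\hat F$ is linear. We assume that the optimal value $\mu$ is finite. The **residual** of $z\in K^+$ is

$$R(z)=(\hat F^*z-b,\ \langle z,F_0\rangle+\mu),$$

and $z$ is a **multiplier** if $R(z)=0$.

**Theorem 5.1.** *Suppose that (CP) has a finite value and no multiplier. There are positive integers $\kappa,\tau$ with $\kappa+\tau\le d^{\rho-1}$, a vector $g$, and a Laurent polynomial $z(n)$ of range $(\kappa,\tau)$ with at most $\rho+1$ terms, such that*

$$z(n)\in K^+\quad\text{and}\quad R(z(n))=n^{-\tau}g\qquad\text{for all real }n\ge1.$$

*Moreover, for some $c>0$, every $z\in K^+$ with small residual satisfies $\|z\|\ge c\|R(z)\|^{-\kappa/\tau}$.*

**Proof.** The asymptotic Farkas lemma (see [8], and [9, Lemma 4.1] for matrices) gives $z_i\in K^+$ and $\delta_i\ge0$ with $\hat F^*z_i\to b$ and $\langle z_i,F_0\rangle+\delta_i\to-\mu$. For feasible $x$, the inequality $\langle z_i,F(x)\rangle\ge0$ yields $\limsup\delta_i\le\langle b,x\rangle-\mu$. Hence $\delta_i\to0$ and $R(z_i)\to0$.

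Now apply Lemma 4.1 to $Q=K^+\times\mathbb R_+$, which has rank at most $\rho+1$, with $\ell(z,\lambda)=\lambda$ and $G(z,\lambda)=(\hat F^*z-\lambda b,\langle z,F_0\rangle+\lambda\mu)$. □

Put $q=d^{\rho-1}$, and let $\mathcal P(K)$ be the set of $(z_{-q},\dots,z_q)$ such that $\sum_jn^jz_j\in K^+$ for all real $n\ge1$. This is a closed convex semialgebraic cone which depends only on $K$.

**Corollary 5.2.** *If (CP) has a finite value $\mu$, then the following problem has value $\mu$ and attains it:*

$$\begin{aligned}\text{Maximize }\ &-\langle z_0,F_0\rangle\\ \text{subject to }\ &(z_{-q},\dots,z_q)\in\mathcal P(K),\quad\hat F^*z_0=b,\\ &\hat F^*z_j=0,\quad\langle z_j,F_0\rangle=0\quad(j=1,\dots,q).\end{aligned}$$

**Proof.** For feasible points of the two problems, as $n\to\infty$,

$$0\le\Big\langle\sum_jn^jz_j,F(x)\Big\rangle\to\langle b,x\rangle+\langle z_0,F_0\rangle.$$

So the value is at most $\mu$. A multiplier, regarded as a constant polynomial, attains $\mu$. If there is none, comparing coefficients in $R(z(n))=n^{-\tau}g$ shows that the polynomial of Theorem 5.1 attains it. □

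This dual needs no assumption on the faces of $K$, and for fixed rank and degree its number of variables is linear in $\dim K$. For the semidefinite cone it is much larger than Ramana's dual [17].

We next show that the polynomial multipliers measure sensitivity, and that few variables account for its order. Fix $e\in\operatorname{int}K$ and put

$$V(t)=\inf\{\langle b,x\rangle:F(x)+te\in K\}.$$

**Theorem 5.3.** *Suppose that (CP) has a nonempty bounded solution set and no multiplier. Let $\kappa,\tau$ be as in Theorem 5.1, and let $\beta=\tau/(\kappa+\tau)$. There is a curve*

$$x(t)=x_0+\sum_{j=1}^lt^{\gamma_j}h_j,\qquad l\le\min\{m,\rho-1\},$$

*where $x_0$ solves (CP), such that $F(x(t))+te\in K$ for small $t$ and*

$$\mu-\langle b,x(t)\rangle\ \asymp\ \mu-V(t)\ \asymp\ t^\beta.$$

*The exponents $\gamma_j\in(0,1)$ include $\beta$ and have a common denominator at most $d^{\,l}$.*

**Proof.** Since the solution set is nonempty and bounded,

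$$\hat Fx\in K,\quad\langle b,x\rangle\le0\quad\Longrightarrow\quad x=0.\tag{11}$$

So, for $0\le t\le1$, the value $V(t)$ is attained in a fixed bounded set.

Let $a$ solve (CP). For $t>0$ the Slater condition holds, so there is $z_t\in K^+$ with $\hat F^*z_t=b$ and $V(t)=-\langle z_t,F_0+te\rangle$. Then $\mu-V(t)=\langle z_t,F(a)\rangle+t\langle z_t,e\rangle$, and both summands are nonnegative. Consequently

$$\|R(z_t)\|\le\mu-V(t),\qquad\|z_t\|=O\big((\mu-V(t))/t\big).\tag{12}$$

As there is no multiplier, $\mu-V(t)$ is not $O(t)$. In particular $F(a)\ne0$, since otherwise $V(t)-\mu$ would be linear in $t$.

Put $\tilde K=K\times\mathbb R_+$, and let $L$ be the range of

$$\Phi(\lambda,x)=(\lambda F_0+\hat Fx,\ \lambda\mu-\langle b,x\rangle).$$

Suppose that $\Phi(\lambda,x)\in\tilde K$ and $\lambda\le0$. Adding $-\lambda\Phi(1,a)$ and using (11) gives $x=\lambda a$. Then $\lambda F(a)\in K$, which forces $\lambda=0$ and $x=0$. It follows that $\Phi$ is injective, and that every nonzero point of $L\cap\tilde K$ is a positive multiple of $\Phi(1,x)$ for a solution $x$. Such points have last coordinate $0$, so $(\tilde K,L)$ satisfies (4).

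Let $y(t)=\sum t^\gamma y_\gamma$ be the curve of Theorem 3.5(i), and let it have $l+2$ terms. Then $l+2\le\rho+1$, and its exponents have a common denominator at most $d^{\,l}$. Also $l+1\le\dim L=m+1$, by the independence of the coefficients.

Write $y_\gamma=\Phi(\lambda_\gamma,x_\gamma)$ for $\gamma<1$. Since $y_0$ is a nonzero point of $L\cap\tilde K$, we may scale the curve so that $\lambda_0=1$ and $x_0$ is a solution. Put

$$x(t)=x_0+\sum_{0<\gamma<1}t^\gamma(x_\gamma-\lambda_\gamma x_0).$$

Then $\Phi(1,x(t))+ty_1$ differs from $y(t)$ by a multiple of $y_0$ which tends to $0$. By (5), it lies in $\tilde K$ for small $t$. Writing $\psi(t)$ for the last coordinate of $y(t)$, we obtain, for a constant $M>0$,

$$F(x(t))+Mte\in K,\qquad\mu-\langle b,x(t)\rangle=\psi(t)+O(t).$$

If $x$ attains $V(t)$, then $(F(x)+te,\mu-V(t))$ lies in a fixed multiple of $S_t(\tilde K,L)$. So (6) gives $\mu-V(t)=O(\psi(t))$. Hence $\psi(t)\asymp t^{\beta'}$ for one of the exponents $\beta'\in(0,1)$. After replacing $t$ by $t/M$ in $x(t)$, all the assertions hold with $\beta'$ in place of $\beta$.

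It remains to identify $\beta'$. By (12) and the lower bound in Theorem 5.1, we have $1-\beta'\ge\beta'\kappa/\tau$, that is, $\beta'\le\beta$. Conversely, if $x$ attains $V(t)$, the inequality $\langle z(n),F(x)+te\rangle\ge0$ gives

$$\mu-V(t)=O(n^{-\tau}+tn^\kappa).$$

Taking $n=t^{-1/(\kappa+\tau)}$ shows that $\beta'\ge\beta$. □

By Lemma 2.3, the subspace containing this curve has dimension at most $\nu-1$ whenever $K$ has a $\nu$-self-concordant barrier. Maximizing $x_2$ over the cone of Example 3.6, subject to $x_1=1$ and $x_k=0$, gives $m=k-2$ and $\beta=d^{-m}$. So the denominator bound $d^{\,l}$ is attained.

Finally, we return to the model problem of [9],

$$(SDP)\qquad\text{Minimize }f(x)\quad\text{subject to}\quad F(x)=F_0+\sum_{i=1}^mx_iF_i\succeq0,$$

where the matrices have order $s$ and $f$ is proper, lower semi-continuous and convex. By [9, Theorem 4.2], a feasible $a\in\operatorname{dom}f$ is optimal exactly when there are $\varepsilon_n\to0$, $u_n\in\partial_{\varepsilon_n}f(a)$ and $Z_n\succeq0$ with

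$$u_n-\hat F^*Z_n\to0,\qquad\operatorname{Tr}[Z_nF(a)]\to0.\tag{13}$$

**Corollary 5.4.** *Let $a\in\operatorname{dom}f$ be a minimizer of (SDP).*

(i) *If $f$ is semialgebraic, then (13) holds with a Laurent polynomial $(u_n,Z_n)$ having at most $s+\rho(\mathcal H(\operatorname{Epi}f))$ terms. Either it is constant, with $\varepsilon_n=0$, or it has optimal growth in the sense of (10), the error being the largest of $\varepsilon$, $\|u-\hat F^*Z\|$ and $\operatorname{Tr}[ZF(a)]$, and the size being $\|Z\|$.*

(ii) *If $f$ is real valued, semialgebraic or not, then (13) holds with a constant $u_n\in\partial f(a)$ and a Laurent polynomial $Z_n$ having at most $s+1$ terms.*

**Proof.** (i) Take $a=0$ and $f(0)=0$. Let $Q$ be the product of $Q_f$ and the semidefinite cone, with $\ell=\lambda$ and

$$G(u,\alpha,\lambda,Z)=(u-\hat F^*Z,\ \alpha+\operatorname{Tr}[ZF(0)]).$$

Condition (13) says that $0\in\operatorname{cl}G(D)$. If $0\in G(D)$, we obtain a constant sequence. Otherwise apply Lemma 4.1 as in the proof of Theorem 4.2.

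(ii) By the classical lemma, $a$ minimizes $\langle u,\cdot\rangle$ over the feasible set for some $u\in\partial f(a)$. Use a multiplier for this linear problem if there is one, and Theorem 5.1 otherwise. □

A system of the kind used by Sturm [20] shows that the counts $\rho+1$ and $\rho-1$ in Theorems 5.1 and 5.3 are exact for the semidefinite cone.

**Example 5.5.** Let $s\ge2$, and index rows and columns by $0,\dots,s-1$. For $x\in\mathbb R^{s-1}$, put $x_s=0$ and define

$$F(x)_{00}=1,\qquad F(x)_{0j}=F(x)_{j0}=x_j,\qquad F(x)_{jj}=x_{j+1}\qquad(1\le j<s),$$

with all other entries zero. Let $f(x)=-x_1$. The only feasible point is $0$. Any sequence $Z=Z_n$ satisfying (13) has

$$Z_{00}\to0,\qquad2Z_{01}\to-1,\qquad2Z_{0,j+1}+Z_{jj}\to0\quad(1\le j\le s-2).$$

Since $Z_{00}Z_{jj}\ge Z_{0j}^2$, it follows that $Z_{11}\to\infty$ and $Z_{j+1,j+1}/Z_{jj}\to\infty$. The entries $Z_{00},Z_{01},Z_{11},\dots,Z_{s-1,s-1}$ thus have $s+1$ different orders, and a Laurent polynomial needs $s+1$ terms to produce them.

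On the primal side, $F(x)+tI\succeq0$ implies $x_j^2\le(1+t)(x_{j+1}+t)$. So $x_j=O(t^{2^{j-s}})$, and a Schur complement shows that these orders can be attained. If $x_1\asymp t^{2^{1-s}}$, the same inequalities force $x_j\asymp t^{2^{j-s}}$ for every $j$. No proper subspace of $\mathbb R^{s-1}$ contains such points for all small $t$.
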